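# Closure and Introspection in Standard State Space Models of Unawareness: Two Agents Yield Second-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fritz and Lederman defended standard state space models of unawareness by imposing the axioms of Dekel, Lipman and Rustichini only at real states. Among the advantages they claimed for these models are completeness and decidability. We show that both are lost under familiar closure conditions on awareness. Suppose that there are two agents whose knowledge is given by possibility correspondences, and that one of them satisfies *KU*-Introspection at the real state. Suppose also that, at the states she considers possible, her awareness is closed under negation, conjunction and knowledge. The resulting quantifier-free logic is at least as hard as full second-order logic. For two-agent partitional DLR models validating Fritz and Lederman's closure axioms, it is exactly as hard, and there is a formula which is satisfiable just in case the continuum hypothesis holds. With one agent and none of DLR's axioms, the logic of partitional models validating the closure axioms is $\Pi^1_1$-complete.

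## 1 Introduction

Dekel, Lipman and Rustichini [2] ("DLR") argued that a standard state space leaves no room for unawareness. Fritz and Lederman [4] replied that DLR's axioms are motivated only at the *real* states of a model, and that imposing them only there causes no triviality. They introduced *partitional models*, and gave a complete and decidable logic for them. They also showed that these models can consistently satisfy two closure axioms, according to which an agent who is aware of an event is aware of anyone's knowing it, and of anyone's being aware of it.

Closure matters for the comparison with other approaches. It holds, together with DLR's axioms, in the non-standard models of Heifetz, Meier and Schipper [6], whose logic has a simple complete axiomatization [7, 5]. Can standard state spaces likewise deliver these principles together with a manageable logic?

Our main result is that, with two agents and knowledge given by possibility correspondences, they cannot. Section 2 sets up the models, and section 3 reduces full second-order logic to their quantifier-free logic. So any effective calculus which is sound for these models counts as consistent some description of unawareness that none of them realizes. Whether a description can be realized may even be independent of set theory. The lower bound does not assume that awareness is partitional, or that awareness of a conjunction implies awareness of its conjuncts. Of DLR's axioms it uses only *KU*-Introspection, for one agent at one state.

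Section 4 shows that in partitional models closure alone rules out a recursive axiomatization, already with one agent. Section 5 observes that completeness returns if one gives up the assumption that every set of states is an event. Section 6 concludes.

The closest earlier result is due to Fritz [3], who studies related models of propositional contingentism. He proves that their logic *with propositional quantifiers* is recursively isomorphic to second-order logic, and that one natural axiomatization of their quantifier-free logic is incomplete. Thomason [12] reduced second-order logic to modal frame consequence, where the modal axioms are chosen for the purpose of the reduction. We use his method in an auxiliary step. In our setting the axioms are fixed in advance, and the main task is to make *KU*-Introspection do the work of an arbitrary modal axiom.

## 2 Closure and Introspection

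### 2.1 Models

Let $I$ be a finite set of agents. The language $L_I$ is built from proposition letters using $\neg$, $\wedge$, and operators $K_i$ and $A_i$ for $i\in I$. We write $U_i$ for $\neg A_i$.

A *relational model* $\langle\Omega,R^i,a^i\rangle_{i\in I}$ consists of a set of states, binary relations $R^i$ on it, and arbitrary functions $a^i$ from events to events. Every subset of $\Omega$ is an event. A valuation assigns events to letters, and the connectives express complement and intersection. The operator $A_i$ expresses $a^i$, and $K_i$ expresses
$$k^i(E)=\{\omega: R^i(\omega)\subseteq E\}.$$
A formula is *valid in* a state if it is true there under all valuations, and *valid on* a model if it is valid in all its states. When a valuation is fixed, we identify formulas with the events they express.

A *pointed* model has a distinguished real state $\alpha$. The *logic* of a class of pointed models is the set of formulas valid in the real state of each member. A formula is *satisfiable in* the class if its negation is not in the logic.

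An equivalence relation *respects* an event if the event is a union of its classes. Following [4], a relational model is *partitional* if each $R^i$ is reflexive and transitive, and there are equivalence relations $\approx^i_\omega$ on $\Omega$ such that
$$a^i(E)=\{\omega:\ \approx^i_\omega\text{ respects }E\}.$$

### 2.2 Axioms

DLR's three axioms are:

- Plausibility: $U_ip\to(\neg K_ip\wedge\neg K_i\neg K_ip)$
- *KU*-Introspection: $\neg K_iU_ip$
- *AU*-Introspection: $U_ip\to U_iU_ip$

A *partitional DLR model* is a pointed partitional model in whose real state these are valid for every agent. We also use the following principles from [4]:

- A-Neg: $A_ip\to A_i\neg p$
- A-M: $(A_ip\wedge A_iq)\to A_i(p\wedge q)$
- AK-4: $A_ip\to A_iK_jp$
- A-4ij: $A_ip\to A_iA_jp$

The first two are valid on every partitional model. The last two are the *closure axioms*. A partitional model is *closed* if they are valid on it for all $i$ and $j$.

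**Definition 1.** $\mathsf D$ is the class of closed partitional DLR models. $\mathsf S$ is the class of pointed closed partitional models in which every $R^i$ is an equivalence relation and *KU*-Introspection is valid in every state.

**Definition 2.** Let $1,2\in I$. A pointed relational model is *admissible* if $\neg K_1U_1p$ is valid in $\alpha$, and A-Neg, A-M and AK-4, for $i=1$ and $j=1,2$, are valid in every state in $R^1(\alpha)$.

All members of $\mathsf D$ and $\mathsf S$ are admissible. The class $\mathsf D$ follows Fritz and Lederman's response to DLR. The class $\mathsf S$ instead keeps the usual information partitions, treats all states as real, and drops DLR's other two axioms.

### 2.3 Congruences

Call an equivalence relation $\theta$ on a partitional model a *congruence* if the family of events it respects is closed under every $k^j$ and $a^j$. A partitional model is thus closed just in case every $\approx^i_\omega$ is a congruence.

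Write $\theta\vee\theta'$ for the least equivalence relation containing $\theta$ and $\theta'$. It respects exactly the events which both respect, so a join of congruences is a congruence.

**Lemma 1.** *An equivalence relation $\theta$ is a congruence if and only if, whenever $z\mathrel\theta z'$ and $j\in I$:*

*(i) every $R^j$-successor of $z$ is $\theta$-related to an $R^j$-successor of $z'$, and*

*(ii) ${\approx^j_z}\vee\theta={\approx^j_{z'}}\vee\theta$.*

*Proof.* Condition (i) clearly gives closure under $k^j$. For the converse, apply $k^j$ to the complement of the $\theta$-class of the given successor. Closure under $a^j$ says that $\approx^j_z$ and $\approx^j_{z'}$ respect the same events among those respected by $\theta$. This means that the two joins in (ii) respect the same events, that is, are equal. ∎

## 3 A New Impossibility Result

### 3.1 The Result

Second-order sentences are given their standard semantics, on which the relation quantifiers range over all relations. We work in ZFC.

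**Theorem 1.** *Let $1,2\in I$. From a second-order sentence $\varphi$ one can compute a formula $\Phi_\varphi$ of $L_I$ such that the following are equivalent:*

*(a) $\varphi$ has a model.*

*(b) $\Phi_\varphi$ is satisfiable in $\mathsf D$.*

*(c) $\Phi_\varphi$ is satisfiable in $\mathsf S$.*

*(d) $\Phi_\varphi$ is satisfiable in the class of admissible models.*

*Moreover, if $\Phi_\varphi$ is true at the real state of an admissible model with state space $\Omega$, then $\varphi$ has a model of size at most $|\Omega|$.*

**Corollary 1.** *Let $1,2\in I$, and let $\mathsf C$ be any class of admissible models which includes $\mathsf D$ or includes $\mathsf S$.*

1. *Second-order validity is many-one reducible to the logic of $\mathsf C$. If $\mathsf C$ is $\mathsf D$ or $\mathsf S$, the two problems are many-one equivalent.*
2. *For every recursively enumerable calculus sound for $\mathsf C$, some formula which it does not refute is true at the real state of no admissible model.*
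3. *There is a formula which is satisfiable in $\mathsf C$ if and only if the continuum hypothesis holds. For $\mathsf D$ and $\mathsf S$, this equivalence is provable in ZFC.*
4. *There is a formula which is satisfiable in $\mathsf C$, but only in models with at least $\beth_\omega$ states.*

*Proof.* A sentence $\varphi$ is valid just in case $\neg\Phi_{\neg\varphi}$ is in the logic of $\mathsf C$. For the reverse reduction, treat each $\approx^i$ as a ternary relation. Membership in $\mathsf D$ or $\mathsf S$, and validity of a given formula in $\alpha$, are then expressed by second-order sentences.

For 2, second-order validity is not recursively enumerable. So the calculus fails to derive $\neg\Phi_{\neg\varphi}$ for some valid $\varphi$, and $\Phi_{\neg\varphi}$ is as required.

For 3 and 4, use a second-order sentence which has a model just in case $2^{\aleph_0}=\aleph_1$, and one whose models are exactly of size $\beth_\omega$ (see, e.g., [13] on such sentences). ∎

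The source of this strength is *KU*-Introspection. Its validity in $\alpha$ says that *for every set of states $E$, the agent considers possible a state at which she is aware of $E$*. Closure lets a formula put this quantifier over sets to use. The rest of the section proves Theorem 1.

### 3.2 Kripke Structures

We use an auxiliary modal language with boxes $[j]$ and diamonds $\langle j\rangle$. Its letters are divided into *parameters* and *variables*. A *Kripke structure* consists of a set $W$, a binary relation $S_j$ for each box, and a subset of $W$ for each parameter.

A formula is *valid at* a point if it is true there under every assignment to the variables. A formula whose only variable is $p$ is *unavoidable* in a structure if, for every value $X\subseteq W$ of $p$, it is true at some point. That point may depend on $X$.

For a finite set $J$ of indices, $\Box_J^{\le n}\eta$ is the conjunction of all formulas $[j_1]\cdots[j_k]\eta$ with $0\le k\le n$ and $j_1,\dots,j_k\in J$.

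**Lemma 2.** *From a second-order sentence $\varphi$ one can compute an auxiliary formula $\chi$, whose only variable is $p$ and which has a parameter $m$ as a conjunct, such that:*

*(i) If $\varphi$ has a model, there is a Kripke structure in which $m$ is true at exactly one point $r$, and $\chi$ is valid at $r$.*

*(ii) If $\chi$ is unavoidable in a Kripke structure on $W$, then $\varphi$ has a model of size at most $|W|$.*

Appendix A contains the proof.

### 3.3 The Formula

Let $\chi$ be as in Lemma 2, with index set $J$ and modal depth $n$. Let $\Lambda$ consist of the parameters of $\chi$ and new letters $o$, $s_j$ and $t_j$ for $j\in J$. Read auxiliary formulas as formulas of $L_I$ by putting
$$[j]\eta:=K_2\bigl(s_j\to K_1(t_j\to K_2(o\to\eta))\bigr).$$
With two further letters $\ell$ and $q$, define:
$$\begin{aligned}
\mu&:=o\wedge m\wedge\Box_J^{\le n}\neg\ell\\
\lambda&:=o\wedge\Box_J^{\le n}\ell\wedge\chi[q/p]\\
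\tau_1&:=A_1\ell\wedge U_1(\ell\wedge q)\\
\tau_2&:=\textstyle\bigwedge_{c\in\Lambda}A_1c\ \wedge\ A_1(\mu\vee\lambda)\ \wedge\ U_1\mu\\
\Phi_\varphi&:=K_1(\tau_1\vee\tau_2).
\end{aligned}$$

Informally, $\mu$ marks the root of a structure to be tested. The region $\ell$ holds copies of this structure, labeled by $q$, and $\lambda$ marks their roots. The formula $\tau_2$ says that the agent cannot separate the original root from the labeled ones. The formula $\tau_1$ provides for events which do not match the labels.

Since (b) and (c) each imply (d), two implications remain.

### 3.4 From Awareness to Second-Order Models

We prove that (d) implies (a), with the bound on size. Suppose $\Phi_\varphi$ is true at $\alpha$ in an admissible model. Let $W$ be the event $o$. For $w,w'\in W$, put $wS_jw'$ if there are $y\in s_j$ and $y'\in t_j$ with $wR^2y$, $yR^1y'$ and $y'R^2w'$. Restrict the parameters to $W$. At points of $W$, an auxiliary formula has the same truth value in this Kripke structure as in the model. By Lemma 2(ii), it suffices to show that $\chi$ is unavoidable.

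Let $X\subseteq W$, and put
$$E=(\ell\cap q)\cup(X\setminus\ell).$$
By *KU*-Introspection there is an $x\in R^1(\alpha)\cap a^1(E)$. The family $\mathcal B=\{F:x\in a^1(F)\}$ contains $E$. By admissibility, it is closed under complement, binary intersection, $k^1$ and $k^2$.

Since $\ell\cap q=\ell\cap E$, the formula $\tau_1$ is false at $x$. So $\tau_2$ is true at $x$. Let $Z$ be the event expressed by $\chi$ when $p$ is assigned $E$. Since $\mathcal B$ contains $E$ and the letters in $\Lambda$, it contains $Z$.

Within $n$ steps of a point of $\lambda$ in the Kripke structure, $E$ agrees with $q$. Hence $\lambda\subseteq Z$. If $\mu$ were disjoint from $Z$, we would have
$$\mu=(\mu\cup\lambda)\setminus Z\in\mathcal B,$$
contrary to $\tau_2$. So there is a $w\in\mu\cap Z$. Within $n$ steps of $w$, $E$ agrees with $X$. Thus $\chi$ is true at $w$ when $p$ is assigned $X$, as required.

### 3.5 From Second-Order Models to Awareness

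We prove that (a) implies (b) and (c). Take the structure on $W$ and the point $r$ given by Lemma 2(i).

**Two partitions.** We first build a set $G$ with a partition for each of agents 1 and 2. Start with $W$. For each *edge* $e=(j,w,w')$ with $wS_jw'$, add two points $e^s$ and $e^t$.

- Agent 1's cells are the sets $\{w\}$ and $\{e^s,e^t\}$.
- Agent 2 has one cell for each $w\in W$. It consists of $w$, the points $e^s$ for edges leaving $w$, and the points $e^t$ for edges entering $w$.

Next, for each of these cells of either agent, take two new points, called a *test pair*. Add them to that cell, and make the pair a cell of the other agent. Now every cell contains a test pair, and the members of a test pair share their cells for both agents.

Make $o$ true exactly on $W$, and interpret the parameters as in the Kripke structure. Make $s_j$ true exactly at the points $e^s$, and $t_j$ exactly at the points $e^t$, of edges with index $j$. On $W$, the defined operator $[j]$ is then the box of $S_j$.

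**Copies.** Let $\mathcal Y$ be the family of subsets of $G$ which contain exactly one point of each test pair. Let $\Delta$ be the disjoint union of a copy $G_*$ of $G$ and a copy $G_Y$ for each $Y\in\mathcal Y$. Let $R^1$ and $R^2$ on $\Delta$ be given by the copied partitions.

Make $\ell$ true throughout each $G_Y$ and at the test points of $G_*$. Make $q$ true on the copy of $Y$ in each $G_Y$, and at one point of each test pair of $G_*$. Then $\mu$ is true exactly at the copy of $r$ in $G_*$. Since $\chi$ is valid at $r$ and implies $m$, the formula $\lambda$ is true exactly at the other copies of $r$.

Let $\Sigma$ be the set of equivalence relations on $\Delta$ which satisfy Lemma 1(i) for $R^1$ and $R^2$ and are of one of two kinds:

1. They respect $\ell$ but not $\ell\wedge q$.
2. They respect every letter in $\Lambda$ and $\mu\vee\lambda$, but not $\mu$.

**Lemma 3.** *Every $E\subseteq\Delta$ is respected by some $\sigma\in\Sigma$.*

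*Proof.* Suppose $E$ fails to separate some test pair. Then the relation which identifies just that pair respects $E$ and is of the first kind.

Otherwise every cell meets both $E$ and its complement. Let $\Delta'=\bigcup_YG_Y$, and consider the relation whose classes are $\Delta'\cap E$, $\Delta'\setminus E$, and the singletons in $G_*$. It respects $E$ and $\ell$. It satisfies Lemma 1(i), because each cell in $\Delta'$ meets both large classes. So we are done unless it respects $\ell\wedge q$.

In that case $\Delta'\cap q$, being neither empty nor all of $\Delta'$, is one of the two large classes. Replacing $E$ by its complement if necessary, we may assume that $E$ agrees with $q$ on $\Delta'$. Let $Y\subseteq G$ correspond to $E\cap G_*$. As $E$ separates every test pair, $Y\in\mathcal Y$.

Let $\sigma$ identify each point of $G_*$ with its copy in $G_Y$, and nothing else. It matches two isomorphic copies, so it satisfies Lemma 1(i) and respects the letters in $\Lambda$. It respects $\mu\vee\lambda$ but not $\mu$. By the choice of $Y$, it respects $E$. ∎

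**The model.** Let $\Omega$ consist of $\Delta$ and the following *new* states: $\alpha$, and two states $x_\sigma,y_\sigma$ for each $\sigma\in\Sigma$. Make $\ell$ true at all new states and $q$ true at the states $x_\sigma$. No other letter is true at a new state.

Let $R^1(\alpha)$ be the set of new states. Let each $x_\sigma$ and $y_\sigma$ have only itself as an $R^1$-successor. Let $R^2$ be the identity on the new states, and give any further agents the identity relation on $\Omega$. These additions do not change the events $\mu$ and $\lambda$.

Extend each $\sigma\in\Sigma$ by the identity on the new states. Let $\rho$ be the equivalence relation whose non-singleton classes are the pairs $\{x_\sigma,y_\sigma\}$. Put
$${\approx^1_\alpha}=\rho,\qquad{\approx^1_{x_\sigma}}=\sigma,\qquad{\approx^1_{y_\sigma}}=\sigma\vee\rho,$$
and let every other relation $\approx^i_\omega$ be the identity.

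*The model is closed.* Each $\sigma\in\Sigma$ satisfies Lemma 1(i). It satisfies (ii) because it relates distinct states only in $\Delta$, where all awareness relations are the identity. The relation $\rho$ satisfies (i) trivially, and (ii) because $\sigma\vee\rho=(\sigma\vee\rho)\vee\rho$. So these relations and their joins are congruences.

*DLR's axioms are valid in $\alpha$.* Agents other than 1 are aware of every event at every state, so only agent 1 needs checking. Let $E\subseteq\Omega$. By Lemma 3, some $\sigma\in\Sigma$ respects $E$. Then $x_\sigma\in R^1(\alpha)\cap a^1(E)$, which gives *KU*-Introspection.

Now suppose $\alpha\notin a^1(E)$, so that $E$ separates some pair of $\rho$. One member of that pair lies outside $E$, so $\alpha\notin k^1(E)$. The other lies in $k^1(E)$, so $\alpha\notin k^1(\Omega\setminus k^1(E))$. This gives Plausibility. Furthermore, $y_\sigma\notin a^1(E)$ while $x_\sigma\in a^1(E)$. So $\rho$ does not respect $\Omega\setminus a^1(E)$, which gives *AU*-Introspection.

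*$\Phi_\varphi$ is true at $\alpha$.* The relation $\rho$ respects $\ell$, the letters in $\Lambda$, and $\mu\vee\lambda$, but not $\ell\wedge q$. So $\tau_1$ is true at $\alpha$. Both $x_\sigma$ and $y_\sigma$ satisfy $\tau_1$ if $\sigma$ is of the first kind, and $\tau_2$ if it is of the second. This proves (b).

For (c), change $R^1$ so that the new states form a single cell. The arguments for closure and for the truth of $\Phi_\varphi$ are unaffected. *KU*-Introspection for agent 1 is valid in every new state by Lemma 3. In all remaining cases it follows from reflexivity and full awareness. This completes the proof of Theorem 1. ∎

## 4 One Agent

One might hope to recover an axiomatization by dropping *KU*-Introspection, or by returning to DLR's single agent. For closed partitional models, it does not help to do either or both.

**Theorem 2.** *Let there be one agent. The set of formulas valid on all closed partitional models is $\Pi^1_1$-complete, and the logic of $\mathsf D$ is $\Pi^1_1$-hard.*

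In particular, adding the closure axioms to the calculus of [4, Theorem 4] gives a system which is incomplete for the partitional models validating it. No recursively enumerable set of further axioms repairs this.

The mechanism differs from that of Theorem 1. By Lemma 1(ii), closure can force two joins of equivalence relations to coincide. Membership in a join requires a *finite* chain of steps, and a formula can make such a chain follow a computation. Appendix B contains the proof.

## 5 Restricting the Events

Both theorems depend on counting every set of states as an event. Let a *general model* be a partitional model together with a field of sets closed under every $k^i$ and $a^i$. Only valuations into this field are allowed.

The calculus of [4, Theorem 4] consists of classical logic, S4 for each $K_i$, the schemas A-Neg and A-M, the axiom $A_i\top$, and replacement of provable equivalents under $A_i$. Let $C_0$ result from adding the closure axioms as schemas. Let $C_1$ be the closure under modus ponens of the theorems of $C_0$ and all instances of DLR's axioms.

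**Proposition 1.** *$C_1$ is sound and complete for the pointed general models on which the closure axioms are valid and in whose real state DLR's axioms are valid.*

*Proof.* Soundness is routine. For completeness, let $\Omega$ be the set of maximal $C_0$-consistent sets, with the canonical relations $R^i$. Put $y\approx^i_xz$ if $y$ and $z$ agree on every $\eta$ with $A_i\eta\in x$.

Up to provable equivalence, these $\eta$ form a Boolean subalgebra of the Lindenbaum algebra. By compactness, a clopen subset of $\Omega$ is respected by $\approx^i_x$ just in case it corresponds to an element of that subalgebra. This gives the truth lemma for $A_i$, and the other cases are standard. Take the clopen sets as the field.

If $\eta\notin C_1$, then $\neg\eta$ is $C_0$-consistent with all instances of DLR's axioms. Choose $\alpha$ to contain all these formulas. ∎

This is the usual canonical model argument. Holliday [9] proves a related representation theorem for his partial-state spaces.

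## 6 Conclusion

Confining DLR's axioms to real states avoids triviality, but those axioms still quantify over all events. With two agents and closure, this quantification carries the full strength of second-order logic. Under these conditions, no effective list of principles says which descriptions of unawareness a standard state space with possibility correspondences can represent.

Two cases remain open. Our lower bounds do not cover classes which allow arbitrary, non-relational knowledge operators. And for the one-agent logic of $\mathsf D$, we have only placed the complexity between $\Pi^1_1$ and second-order validity.

## Appendix A: Proof of Lemma 2

The first step below adapts the reductions of Hintikka [8] and Thomason [12]. The third uses links back to a root and a two-step test of agreement on a single variable. Pawlowski [10, Lemmas 3.7 and 3.11] uses essentially this device to combine finitely many substitutions into one. Here it combines arbitrarily many valuations.

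### A.1 Validity at a Point

We may assume that $\varphi$ has a relational vocabulary. Add a unary symbol $Q$, a binary symbol $\varepsilon$, and symbols for being an individual and for coding a tuple.

Let the first-order sentence $\varphi_1$ say that $Q$ consists of a nonempty set of individuals and distinct codes for all tuples of individuals, up to the largest arity in $\varphi$. Let it also assert $\varphi$, translated as follows. Individual quantifiers are restricted to the individuals. Each relation variable becomes a first-order variable $y$, which holds of a tuple if the tuple's code bears $\varepsilon$ to $y$.

Call a structure *full* if every subset of $Q$ equals $\{z:z\mathrel\varepsilon y\}$ for some $y$. The individuals of a full model of $\varphi_1$ form a model of $\varphi$, and every model of $\varphi$ extends to an infinite full model of $\varphi_1$.

Now Skolemize, using relation symbols for the Skolem functions. The models of $\varphi_1$ are then exactly the reducts of the models of a finite set $T$ of sentences of the forms $\forall\bar x\,\beta$, with $\beta$ quantifier-free, and $\forall x_1\dots x_k\exists y\,F(x_1,\dots,x_k,y)$.

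Use modal indices $u,<,>,\ni,\not\ni$, and indices $\pi_1,\pi_2,\dots$ up to the largest arity in $T$. Use each relation symbol other than $\varepsilon$ as a parameter, and take a variable $p_x$ for each first-order variable $x$. Let the translation $\dagger$ commute with the connectives, and put
$$\begin{aligned}
(x=y)^\dagger&=\langle u\rangle(p_x\wedge p_y), &(Qx)^\dagger&=\langle u\rangle(p_x\wedge Q),\\
(x\mathrel\varepsilon y)^\dagger&=\langle u\rangle(p_y\wedge\langle\ni\rangle p_x), &P(x_1,\dots,x_k)^\dagger&=\langle u\rangle\bigl(P\wedge\textstyle\bigwedge_{i\le k}\langle\pi_i\rangle p_{x_i}\bigr)
\end{aligned}$$
for the remaining symbols $P$. Put $\nu(p)=\langle u\rangle(p\wedge[<]\neg p\wedge[>]\neg p)$. Let $\psi$ be the conjunction of:

1. $\langle u\rangle\top$, and $[u]p\to[u][j]p$ for each index $j\ne u$.
2. $\langle u\rangle p\to\langle u\rangle(p\wedge[<]\neg p)$, and $[u](p\to[>]\langle<\rangle p)$, and $\langle u\rangle p\to[u](p\vee\langle<\rangle p\vee\langle>\rangle p)$.
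3. $\bigwedge_{x\in\bar x}\nu(p_x)\to\beta^\dagger$, for each sentence of the first form in $T$.
4. $\bigwedge_{i\le k}\nu(p_{x_i})\to\langle u\rangle\bigl(F\wedge\bigwedge_{i\le k}\langle\pi_i\rangle p_{x_i}\wedge\langle\pi_{k+1}\rangle\top\bigr)$, for each sentence of the second form.
5. $\langle u\rangle p\to[u](\langle\ni\rangle p\vee\langle\not\ni\rangle p)$, and $\langle u\rangle\bigl([\ni](Q\wedge p)\wedge[\not\ni]\neg(Q\wedge p)\bigr)$.

Suppose $\psi$ is valid at $r$, and let $D=S_u(r)$. By 1, $D$ is nonempty and closed under the other relations. Assign singletons to $p$ in 2. This shows that, on $D$, the relation $S_<$ is irreflexive, $S_>$ is contained in its converse, and $S_<\cup S_>$ relates any two distinct points. So $\nu(p)$ holds at $r$ just in case $p$ holds at exactly one point of $D$.

Define a first-order structure on $D$. Interpret $Q$ by its parameter, and let $z\mathrel\varepsilon y$ if $yS_\ni z$. Let $P(d_1,\dots,d_k)$ hold if some point of $D$ satisfying $P$ bears $S_{\pi_i}$ to $d_i$ for each $i$. By 3 and 4, this structure satisfies $T$. By the first part of 5, $S_\ni\cup S_{\not\ni}$ is universal on $D$. By the second part, the structure is therefore full. So $\varphi$ has a model of size at most $|D|$.

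Conversely, if $\varphi$ has a model, take an infinite full model of $T$ on a set $D$. Add a point $r$ with $S_u(r)=D$. Well-order $D$, let $S_<$ lead from each element to all earlier ones, and let $S_>$ be its converse. Let $S_\ni$ be the converse of $\varepsilon$, and $S_{\not\ni}$ its complement in $D^2$. Keep the interpretation of $Q$.

Since $D$ is infinite, we can represent the true atomic facts $P(d_1,\dots,d_k)$, for the remaining symbols $P$, by distinct elements of $D$. Make the parameter $P$ true exactly at the representatives of $P$-facts, and let $S_{\pi_i}$ lead from each representative to its $d_i$. Then 1–5 are valid at $r$.

### A.2 One Variable

Let $\psi$ have variables $p_1,\dots,p_k$, index set $J$ and modal depth $n$. Take new indices $v_1,\dots,v_k,b$ and new parameters $d_1,\dots,d_k$. Let $\psi_1$ be the result of replacing each $p_i$ in $\psi$ by $\langle v_i\rangle p$, conjoined with
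$$\Box_J^{\le n}\bigwedge_{i\le k}\Bigl(\langle v_i\rangle\top\wedge[v_i]\bigl(d_i\wedge\textstyle\bigwedge_{l\ne i}\neg d_l\wedge\langle b\rangle\top\bigr)\wedge(p\to[v_i][b]p)\Bigr).$$

Suppose $\psi$ is valid at $r$. For each point $z$ and each $i$, add a point $(z,i)$ satisfying just the parameter $d_i$, with a $v_i$-edge from $z$ and a $b$-edge back to $z$. Then $\psi_1$ is valid at $r$.

Conversely, suppose $\psi_1$ is valid at $r$. Let $N$ be the set of points within $n$ $J$-steps of $r$. For $z\in N$, assigning $\{z\}$ to $p$ shows that every $v_i$-successor of $z$ has $z$ as its unique $b$-successor. So the sets $S_{v_i}(z)$, for $z\in N$ and $i\le k$, are nonempty and pairwise disjoint.

Given values $X_1,\dots,X_k$ for the variables of $\psi$, assign to $p$ the union of the sets $S_{v_i}(z)$ with $z\in X_i\cap N$. On $N$, the formula $\langle v_i\rangle p$ then defines $X_i\cap N$. Hence $\psi$ is valid at $r$.

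### A.3 Unavoidability

Now let $J$ and $n$ be the index set and modal depth of $\psi_1$. Take new indices $g,h$ and a new parameter $m$. Define:
$$\begin{aligned}
\boxdot\eta&:=[g]\Box_J^{\le n}\eta\\
\gamma&:=(p\to\boxdot[h]p)\wedge(\neg p\to\boxdot[h]\neg p)\\
\chi&:=m\wedge\langle g\rangle\top\wedge\boxdot(\neg m\wedge\langle h\rangle\top)\wedge\gamma\wedge\boxdot[h]\gamma\wedge[g]\psi_1.
\end{aligned}$$

For Lemma 2(i), A.1 and A.2 give a structure with a point $r_0$ at which $\psi_1$ is valid. Add a point $r$, the only one satisfying $m$. Give it a $g$-edge to $r_0$, and give every old point an $h$-edge to $r$. At $r$, the operator $\boxdot[h]$ ranges over $r$ alone, so $\chi$ is valid at $r$.

For Lemma 2(ii), consider a structure in which $\psi_1$ is valid at no point. By A.1 and A.2, it suffices to find a value $X$ of $p$ which makes $\chi$ false everywhere.

Call a point $w$ a *root* if it satisfies the first three conjuncts of $\chi$, which do not contain $p$. Let $B(w)$ be the set over which $\boxdot$ ranges at $w$. If $w$ is a root, then $B(w)$ contains no roots, and each of its points has an $h$-successor. Call the root $w$ *proper* if all these $h$-successors equal $w$. Distinct proper roots have disjoint sets $B(w)$.

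For each proper root $w$, choose a value $X_w$ of $p$ which falsifies $\psi_1$ at some $g$-successor of $w$. Since $\psi_1$ has depth $n$, we may take $X_w\subseteq B(w)$. Give one of two colors to every point other than the improper roots, according to whether it lies in $\bigcup_wX_w$.

For each improper root $w$, choose an $h$-successor $f(w)\ne w$ of a point of $B(w)$, and draw an edge from $w$ to $f(w)$. In this graph each uncolored point has one outgoing edge, and each colored point has none. Two points are therefore connected just in case their forward paths meet. So a connected component contains at most one colored point and at most one cycle, and never both.

Delete one edge from each cycle. Each component is now a tree with at most one colored point. We can therefore extend the coloring so that the ends of every remaining edge differ. Let $X$ be the color class extending $\bigcup_wX_w$.

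At a point which is not a root, $\chi$ is false. At a proper root $w$ we have $X\cap B(w)=X_w$, so $[g]\psi_1$ is false. Finally, let $w$ be an improper root. If its edge was kept, $\gamma$ is false at $w$. If its edge was deleted, $w$ lies on a cycle of length at least two, and the edge leaving $f(w)$ was kept. Then $\gamma$ is false at $f(w)$, so $\boxdot[h]\gamma$ is false at $w$. Thus $\chi$ is false everywhere. ∎

## Appendix B: Proof of Theorem 2

We omit the agent index and write $\Diamond$ for $\neg K\neg$. Representing counters in transitive frames is a familiar technique (see [1]). Here the steps of the machine are carried by the awareness relations.

### B.1 A Problem about Two Graphs

The following problem is $\Sigma^1_1$-hard: given a partial computable function $g$, is there an infinite sequence with $n_0=0$ and $g(n_{k+1})=n_k$ for all $k$? Indeed, having an infinite branch is $\Sigma^1_1$-complete for recursive subtrees of $\mathbb N^{<\omega}$ [11]. Code finite sequences so that the empty one has code 0, and let $g$ be defined just on the non-root nodes of the tree, sending each to its parent.

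Take a deterministic counter machine for $g$. Each instruction either increments a counter, or tests a counter for zero and decrements it if it is positive. The start state $s$ is not the halting state and is never re-entered. From $(s;n,0,\dots,0)$, the machine halts with counters $(g(n),0,\dots,0)$ if $g(n)$ is defined, and runs forever otherwise.

Define graphs $\Gamma_0$ and $\Gamma_1$ on the same vertices. These are a *hub* $\star$ and the pairs $(i,c)$, where $i\in\{0,1\}$ and $c$ is a non-halting configuration. Write $[i,n]$ for $(i,(s;n,0,\dots,0))$. The edges of $\Gamma_i$ are:

- *Step edges*, from each $(i,c)$ to $(i,c')$, where $c'$ is the next configuration. If $c'$ is halting, with counters $\bar n$, the edge goes to $(1-i,(s;\bar n))$ instead.
- *Hub edges*, to $\star$ from each $[i,n]$, and from each $(1-i,c)$ whose machine state is not $s$.

Call a set of vertices *linked* if it contains $\star$ and $[0,0]$ and induces a connected subgraph of both graphs, ignoring directions.

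**Lemma 4.** *The infinite sequence exists if and only if there is a linked set.*

*Proof.* Given the sequence, let $V$ consist of $\star$ and all vertices on the runs from $[(k+1)\bmod2,n_{k+1}]$ to $[k\bmod2,n_k]$. In $\Gamma_i$, each run starting at some $[i,n]$ is connected to $\star$ through its first vertex. The remaining vertices of $V\setminus\{\star\}$ are interior vertices of the other runs and, if $i=0$, possibly $[0,0]$. All of these are adjacent to $\star$ in $\Gamma_i$.

Conversely, let $V$ be linked and $[1-i,n]\in V$. Take a simple path in $\Gamma_i$, within $V$, from $[1-i,n]$ to $\star$. Let $v$ be its last vertex before $\star$. Then $v\ne[1-i,n]$, and the two are connected by step edges.

In $\Gamma_i$, each vertex has at most one outgoing step edge, and $[1-i,n]$ has none. So the step edges from $v$ lead to $[1-i,n]$. As $v$ has both an outgoing step edge and a hub edge, $v=[i,n']$ for some $n'$, and $g(n')=n$. Starting from $[0,0]$ and repeating this argument gives the sequence. ∎

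### B.2 The Formula

Each vertex is determined by its counter vector and one of finitely many *sorts*. The sort of $(i,c)$ records $i$ and the machine state. The hub has its own sort, and the zero vector.

Each edge of $\Gamma_i$ is likewise determined by the counter vector of its source and one of finitely many *kinds*. The kind records whether it is a step edge or a hub edge, the sort of its source, and which counters of the source are zero. Every vector with that pattern of zeros occurs with that kind. For a step edge, the kind determines the sort of the target and the change in each counter.

Let $\mathcal V$ consist of a letter for each sort and a letter $p_l$ for each counter $l$. We write $\star$ also for the letter of the hub's sort. Let $\mathcal E_i$ consist of a letter for each kind of edge of $\Gamma_i$ and a letter $q^i_l$ for each counter.

Put $d(\eta)=\eta\wedge\Diamond(\neg\eta\wedge\Diamond\eta)$, the modal form of Hausdorff's residue operation. The *value* of a letter $p$ at a state is the least $n$ such that $K\neg d^n(p)$ is true there, or $\infty$ if there is none. Since $R$ is reflexive and transitive:

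- $K\neg p$ says that $p$ has value 0.
- $K(p\leftrightarrow q)$ implies that $p$ and $q$ have the same value.
- $\Diamond p\wedge K(q\leftrightarrow d(p))$ implies that the value of $p$ is that of $q$ plus one, where $\infty+1=\infty$.

Use these formulas to express zero tests, equality, and a change by one in either direction. Let $\mathit{Inc}$ be the awareness-free formula saying that exactly one sort letter holds, and that for each $i$:

1. Exactly one kind letter in $\mathcal E_i$ holds, and the $q^i_l$ have the pattern of zeros it prescribes.
2. One of the following holds:
   - The sort is the kind's source sort, and each $p_l$ equals $q^i_l$.
   - The kind is a step kind, the sort is its target sort, and each $p_l$ differs from $q^i_l$ as the kind prescribes.
   - The kind is a hub kind, and the sort is $\star$.

At a state $z$ satisfying $\mathit{Inc}$, let $v(z)$ be the hub if the sort is $\star$. Otherwise let it be the vertex given by the sort and the values of the $p_l$, provided these are finite. Let $e_i(z)$ be the edge given by the kind and the values of the $q^i_l$, provided these are finite. Then:

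($*$) If $e_i(z)$ is defined, then $v(z)$ is defined and is one of its ends. If $v(z)$ is defined and is not the hub, then $e_i(z)$ is defined.

Let $\kappa\in\mathcal E_0$ be the kind letter of the hub edge from $[0,0]$. No other edge has this kind. With new letters $r_0$ and $r_1$, put:
$$\begin{aligned}
\xi_0&:=r_0\wedge A\,\mathit{Inc}\wedge\textstyle\bigwedge_{c\in\mathcal E_0}Ac\ \wedge\ U(\mathit{Inc}\wedge\kappa\wedge\star)\\
\xi_1&:=r_1\wedge A\,\mathit{Inc}\wedge\textstyle\bigwedge_{c\in\mathcal E_1}Ac\\
\Psi&:=A\,\mathit{Inc}\wedge\textstyle\bigwedge_{c\in\mathcal V}Ac\ \wedge\ A(\xi_0\vee\xi_1)\wedge U\xi_0.
\end{aligned}$$

### B.3 From a Model to a Linked Set

Suppose $\Psi$ is true at a state $u$ of a closed partitional model, and let $\theta={\approx_u}$. By the last two conjuncts of $\Psi$, there are states $x_0\mathrel\theta x_1$ with $\xi_i$ true at $x_i$. Let $\theta_i={\approx_{x_i}}$. By Lemma 1,
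$$\theta\vee\theta_0=\theta\vee\theta_1.$$
All three relations are congruences respecting $\mathit{Inc}$. A congruence which respects a letter preserves its value. So $\theta$ preserves $v$, and $\theta_i$ preserves $e_i$.

The relation $\theta_0$ respects $\mathit{Inc}\wedge\kappa$ but not $\mathit{Inc}\wedge\kappa\wedge\star$. It therefore relates states $z_\star$ and $z_0$ with $v(z_\star)=\star$ and $v(z_0)=[0,0]$. Let $C$ be their class under the common join, and let $V$ be the set of defined vertices $v(z)$ with $z\in C$.

Fix $i$, and take $z\in C$ with $v(z)$ defined. A finite chain of $\theta$-steps and $\theta_i$-steps leads from $z$ to $z_\star$ within $C$. Follow it up to its first state of sort $\star$. By ($*$), each step either keeps the vertex fixed or moves it along an edge of $\Gamma_i$. So $v(z)$ is connected to $\star$ within $V$, and $V$ is linked.

### B.4 From a Linked Set to a Model

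Let $V$ be linked. Let $H$ be the set of triples $t=(v,e_0,e_1)$, where $v\in V$ and $e_i$ is an edge of $\Gamma_i$ incident to $v$ with both ends in $V$. By connectedness, every $v\in V$ has such an edge in each graph.

Let $\Omega=(H\times\mathbb N)\cup\{u,x_0,x_1,\alpha\}$. Put $(t,a)R(t',b)$ if $t=t'$ and $a\le b$. Let $u$, $x_0$ and $x_1$ see only themselves, and let $\alpha$ see every state.

For $t=(v,e_0,e_1)$, make the sort letter of $v$ and the kind letters of $e_0$ and $e_1$ true at $(t,0)$. If counter $l$ of $v$ is $n$, make $p_l$ true at the $n$ states $(t,1),(t,3),\dots,(t,2n-1)$. Treat the $q^i_l$ in the same way, using the source of $e_i$. Make $r_i$ true at $x_i$. No letter is true anywhere else.

Applying $d$ removes the last state from such a list of odd positions. So the counter letters have their intended values at $(t,0)$, the comparison formulas hold there as intended, and $\mathit{Inc}$ is true exactly on $H\times\{0\}$.

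Let $\approx_{x_i}$ identify $(t,a)$ and $(t',a)$ when $t$ and $t'$ have the same edge $e_i$. Let $\approx_u$ identify them when they have the same vertex, and let it also identify $x_0$ and $x_1$. These relations identify no other distinct states, and all other awareness relations are the identity.

Lemma 1(i) is immediate for each of these relations. Condition (ii) needs checking only for $\approx_u$ and the pair $x_0,x_1$. Since $V$ is connected in $\Gamma_i$, the non-singleton classes of ${\approx_u}\vee{\approx_{x_i}}$ are $\{x_0,x_1\}$ and the sets $H\times\{a\}$, for either $i$. So the model is closed.

By construction, $\xi_i$ is true exactly at $x_i$. For the last conjunct of $\xi_0$, use the two ends of the hub edge from $[0,0]$. Hence $\Psi$ is true at $u$, and $\Diamond\Psi$ is true at $\alpha$. At $\alpha$ the agent is aware of every event, so by reflexivity DLR's axioms are valid there.

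Thus the infinite sequence exists just in case $\Diamond\Psi$ is true somewhere in a closed partitional model, and just in case it is satisfiable in $\mathsf D$. This proves both hardness claims.

### B.5 The Upper Bound

Treat $\approx$ as a ternary relation and the letters of a formula as unary predicates. Being a partitional model in which the formula is true somewhere is a first-order condition. By Lemma 1, being closed is first-order apart from the joins, which are expressed by countable disjunctions over the lengths of chains.

By the downward Löwenheim–Skolem theorem for $L_{\omega_1\omega}$, a formula true somewhere in a closed partitional model is true somewhere in a countable one. For structures coded on the natural numbers, all these conditions are arithmetical. So satisfiability is $\Sigma^1_1$, and validity is $\Pi^1_1$. ∎
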